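\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{The Finite-Time Turnpike Property is Undecidable for Controllable Linear Systems with Polyhedral Tracking Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider optimal control problems for controllable linear systems without constraints on the state or the control. The objective function is the sum of a quadratic control cost and the time integral of a norm of the state. We ask whether the optimal state reaches zero in finite time for all initial states. We show that no algorithm decides this for ordinary differential equations, if the input consists of rational system matrices of arbitrary dimension and a rational polyhedral norm. Where the answer is positive, the arrival time has no computable upper bound. The question is also undecidable for exactly controllable systems of transport equations with boundary control, where the tracking term is the $L^1$-norm of the boundary trace.
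\end{abstract}

\section{Introduction}

Turnpike theorems say that over a long time horizon, optimal trajectories stay near an optimal steady state. For linear--quadratic problems the approach is exponential, and in finite dimension this follows from rank conditions on the data, see \cite{PZ}, \cite{TZ} and the survey \cite{GZ}. The stronger property that the steady state is attained exactly is used in model predictive control, see \cite{FB}.

Gugat, Schuster and Zuazua \cite{GSZ} proposed to obtain exact arrival by tracking with a norm instead of its square. For scalar ordinary differential equations they showed that an $L^1$ tracking term can have this effect. For exactly controllable systems in Hilbert spaces they proved arrival at a time $t_0$ that is built into the objective function, either through a maximum over $[t_0,T]$ or through the singular weight $1/(t-t_0)$. Later results concern systems with special structure. The vibrating string is studied in \cite{Gu}, and chains of integrators with state costs that are homogeneous under suitable dilations are studied in \cite{WCM}.

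This leaves a basic question. For which controllable systems does a norm tracking term, with no weight in time, steer the optimal state to the target in finite time? The dynamics is linear, the problem is strictly convex and there are no constraints, so one might expect a criterion of Kalman or Hautus type.

In this paper we show that no criterion that can be evaluated by an algorithm exists. This holds already for ordinary differential equations with rational coefficients and norms of the form $|Cx|_1$, where the dimension and the rational matrix $C$ are part of the data. From a Turing machine we construct a problem that has the finite-time turnpike property if and only if the machine halts from every configuration. The latter property is undecidable by a theorem of Hooper \cite{Ho}.

Hooper's theorem was used in \cite{BBKT} to show that stability is undecidable for saturated systems in discrete time. In \cite{FOPSW}, reachability is shown to be undecidable for linear systems in discrete time with a non-convex control set. These results rely on a nonlinearity or a non-convexity in the model. For convex polyhedral transition relations over the reals, on the other hand, termination from all initial states is decidable \cite{Loops}. In our problems the model is linear and convex, and the computation is performed by the minimizer.

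Several ingredients of the proof are known. Boldrin and Montrucchio \cite{BM} found that convex problems with strong discounting can have arbitrary optimal dynamics. We have no discount factor, but since a norm is homogeneous, the decay of the state takes its place. Representations of piecewise affine maps by parametric linear programs are given in \cite{HGL}. The coding of machines by piecewise affine maps is due to \cite{Mo} and \cite{KCG}. We combine it with the reversible computation of \cite{Be} and with a clock as in \cite{Br}. The main new step is a mechanism in continuous time that turns the end of the computation into the exact vanishing of the whole optimal state, for every initial state and despite the errors caused by the quadratic control cost.

Section \ref{ode} treats ordinary differential equations. We begin with an example, state the main theorem and prove it in several steps. In Section \ref{pde} we turn to boundary control of hyperbolic systems with a nodal tracking term. Section \ref{examples} gives examples, and Section \ref{conclusion} concludes.

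\section{Optimal control of ordinary differential equations}\label{ode}

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean norm, the $\ell^1$-norm and the maximum norm. Let $A$, $B$, $C$ be rational matrices such that $(A,B)$ is controllable and $C$ is injective. Then $\|x\|=|Cx|_1$ is a norm. For $T>0$ and $\gamma>0$ consider
\[
{\bf L}(T,\gamma)\left\{
\begin{array}{l}
\min\limits_{u\in L^2}\ \displaystyle\int_0^T \tfrac12|u(t)|^2+\gamma\,\|x(t)\|\,dt\quad\mbox{subject to}\\[3mm]
x'=Ax+Bu,\quad x(0)=x_0 .
\end{array}\right.
\]
This problem has a unique solution $(u_T,x_T)$, with optimal value $V_T(x_0)$. The turnpike is zero. The restriction of the solution to $[t,T]$ is optimal for the initial state $x_T(t)$. In particular, an optimal state that has reached zero stays there. By steering to zero in time one we obtain
\begin{equation}\label{value}
V_T(x_0)\le K(|x_0|+|x_0|^2)
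\end{equation}
with $K$ independent of $T$.

We say that $(A,B,C)$ has the {\em finite-time turnpike property} if for every bounded set of initial states there is a time $t_0$ such that $x_T(t)=0$ whenever $t_0\le t\le T$. If $x_0$ and $\gamma$ are multiplied by the same positive number, then so is the solution. Hence the property does not depend on $\gamma$.

\begin{example}\label{ex1}
Consider $z'=-z+y$, $y'=u$ with the norm $w|z|+|y|$, where $w>0$. For the initial state $(z,y)=(1,0)$, every control satisfies $\int_0^T|z-\e^{-t}|\,dt\le\int_0^T|y|\,dt$. If $w\le1$, the control $u=0$ is therefore optimal for all $T$ and $\gamma$, and the state never reaches zero. For $w=2$ the finite-time turnpike property holds, see Example \ref{ex2}.
\end{example}

\subsection{The undecidability theorem}

A Turing machine $\M$ is deterministic, has one two-sided infinite tape and has at least one instruction. A configuration consists of an internal state, a head position and an arbitrary tape content. The machine halts when no instruction applies. It is {\em mortal} if it halts from every configuration. Hooper \cite{Ho} proved that no algorithm decides whether a given Turing machine is mortal.

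\begin{theorem}\label{main}
From a Turing machine $\M$ one can compute rational matrices $A$, $B$, $C$, with $(A,B)$ controllable and $C$ injective, such that for every $\gamma>0$ the following holds.
\begin{enumerate}
\item[(i)] If $\M$ is mortal, then $(A,B,C)$ has the finite-time turnpike property.
\item[(ii)] If $\M$ is not mortal, there are arbitrarily small initial states for which $x_T(t)\ne0$ for all $T>0$ and all $t\in[0,T]$.
\end{enumerate}
Hence the finite-time turnpike property is undecidable. Moreover, no total computable function of $(A,B,C)$ gives, for all triples with this property, a valid time $t_0$ for $\gamma=1$ and $|x_0|\le1$.
\end{theorem}

By (ii), the property remains undecidable if $t_0$ is allowed to depend on the individual initial state.

The proof takes up the rest of this section. The state has an amplitude $a$ that decays exponentially and a part $z$ whose direction $z/a$ simulates $\M$. The nonlinear terms of the simulation are produced by kinks of the norm. When the simulation stops, a further variable $b$ is activated and drives $a$ to zero. The adjoint equations show that it is never optimal for $a$ to overshoot, so $a$ and $b$ vanish together. After that, $z$ behaves as in Example \ref{ex1} with $w=2$.

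\subsection{Machines and piecewise linear flows}

A function is called {\em PL} if it is built from rational affine functions by finitely many maxima, minima and rational linear combinations. Such a function has a computable Lipschitz bound. Let $\sat_R(s)=\max\{-R,\min\{R,s\}\}$. Scalar operations act on vectors componentwise. A {\em box} is a product of compact rational intervals, which may be points. The distance $\dist$ to a finite union of boxes, taken in the maximum norm, is PL.

\begin{lemma}\label{map}
From $\M$ one can compute a finite union of boxes $P\subset[0,1]^4$ and PL maps $F,G:\R^4\to[0,1]^4$ with $G\circ F={\rm id}$ on $P$ such that, for $1\le k\le\infty$, the machine has a run of $k$ steps if and only if some $w$ satisfies $F^j(w)\in P$ for $0\le j<k$.
\end{lemma}

\noindent{\bf Proof.}
Represent the internal states by distinct rationals in $[0,1]$ and the symbols by $0,\dots,n_0-1$. Put $\psi_j(s)=(2j+s)/(2n_0)$. The intervals $I_j=\psi_j([0,1])$ are disjoint. A half tape $j_0j_1\dots$ is coded by $\sum_k2j_k(2n_0)^{-k-1}$. The coordinate $w_1$ is the internal state, $w_2$ codes the tape to the left of the head, and $w_3$ codes the scanned cell and the tape to its right.

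For each symbol $i$ and each instruction that applies to the state $c$ and the symbol $j$, take the box $\{c\}\times I_i\times I_j\times[0,1]$. Call these disjoint boxes $P_0,\dots,P_{N-1}$ and their union $P$. On $P_k$, let $F$ replace $w_1$ by the new state and $w_4$ by $(2k+w_4)/(2N)$. If the instruction writes $j'$, let $F$ replace $(w_2,w_3)$ by
\[
\big(\psi_{j'}(w_2),\ \psi_j^{-1}(w_3)\big)\quad\mbox{or}\quad
\big(\psi_i^{-1}(w_2),\ \psi_i\psi_{j'}\psi_j^{-1}(w_3)\big),
\]
according to whether the head moves right or left. Because of the last coordinate, the images of the $P_k$ are disjoint boxes. The inverse $G$ is affine on each of them.

Affine functions $\ell_k$ on disjoint boxes $P_k$ have the PL extension $\min_k(\ell_k+L\dist(\cdot,P_k))$, where $L$ is large enough and computable. We extend the components of $F$ and $G$ in this way and truncate them to $[0,1]$.

A run clearly gives an orbit in $P$. For the converse, assign to every $s\in[0,1]$ a half tape $D(s)$, by $D(s)=j\,D(\psi_j^{-1}(s))$ if $s\in I_j$ and $D(s)=00\dots$ if $s$ lies in no $I_j$. Under this decoding, the action of $F$ on $P$ is one step of $\M$. $\Box$

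\begin{lemma}\label{flow}
From $\M$ one can compute a PL vector field $f$ on $\R^{10}$ and a finite union of boxes $\Sigma\subset[-18,18]^{10}$ with the following properties. If a solution of $\xi'=f(\xi)$ stays in $\Sigma$ for all $t\ge0$, then $\M$ is not mortal. If $\M$ has a run of $k$ steps, then some solution stays in $\Sigma$ on $[0,k]$.
\end{lemma}

\noindent{\bf Proof.}
Write $\xi=(c,w,\tilde w)\in\R^2\times\R^4\times\R^4$. The clock $c$ solves
\[
c_1'=\sat_1(c_2),\qquad c_2'=\sat_{16}(c_1)-c_1 .
\]
It conserves $\int_0^{c_2}\sat_1(s)\,ds+\frac12\max\{0,|c_1|-16\}^2$, and every positive level set of this function is a periodic orbit. Let
\[
\Gamma=\big([-18,18]\times[-2,2]\big)\setminus\big((-17,17)\times(-1,1)\big).
\]
The orbit through $(0,2)$ lies in $\Gamma$. Every orbit in $\Gamma$ crosses the strip $|c_1|\le16$ with unit speed, alternately to the right with $c_2\ge1$ and to the left with $c_2\le-1$.

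Put $\Theta(\tau,\alpha)=\max\{0,\min\{1,c_2,\tau,3+\alpha-\tau\}\}$ and $\Pi(\tau,\alpha)=\Theta(\tau,\alpha)-\Theta(\tau,0)$. For $c_2\le0$ we have $\Pi=0$. For $\alpha\in[0,1]$ the function $\Pi(\cdot,\alpha)$ is nonnegative and supported in $[0,4]$, and its integral is $\alpha$ if $c_2\ge1$. The remaining equations are
\[
w'=\Pi(c_1-8,\tilde w)-\Pi(c_1-4,G(\tilde w)),\qquad
\tilde w'=\Pi(c_1,F(w))-\Pi(c_1-12,w).
\]
While $c_1$ increases from $0$ to $16$, the four pulses act one after the other. For $w\in P$ they produce
\[
(w,0)\to(w,F(w))\to(0,F(w))\to(F(w),F(w))\to(F(w),0),
\]
and $(w,\tilde w)$ stays in $[0,1]^8$. During the rest of the period, $(w,\tilde w)$ is constant. By Lemma \ref{map}, both assertions hold for
\[
\Sigma=\big(\Gamma\times P\times\{0\}\big)\cup\big((\Gamma\cap\{c_1\ge0\})\times[0,1]^8\big).\qquad\Box
\]

\subsection{Medians and exact penalties}

The median $m=\med(\alpha_1,\alpha_2,\alpha_3)$ of three numbers satisfies
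\begin{equation}\label{sharp}
\sum_{k=1}^3|s-\alpha_k|\ \ge\ \sum_{k=1}^3|m-\alpha_k|+|s-m|\qquad(s\in\R).
\end{equation}
It commutes with multiplication by any real number. These two facts allow us to represent PL maps by seminorms.

\begin{lemma}\label{circuit}
Let $\varphi$ be a PL map with $\varphi=\varphi\circ\sat_R$ for a rational $R>0$. Put $\hat\varphi(a,z)=a\,\varphi(z/a)$ for $a\ne0$ and $\hat\varphi(0,z)=0$. One can compute a rational matrix $E$ and rational linear forms $\ell_{jk}$ in $(a,z,v_1,\dots,v_{j-1})$ such that the vector $v^*(a,z)$ defined by the finite recursion
\[
v_j=\med(\ell_{j1},\ell_{j2},\ell_{j3})
\]
satisfies $Ev^*=\hat\varphi$ and is bounded by a computable multiple of $|a|$. One can also compute rational weights $\omega_j>0$ such that $Q(a,z,v)=\sum_j\omega_j\sum_k|v_j-\ell_{jk}|$ satisfies
\begin{equation}\label{penalty}
Q(a,z,v)\ge Q(a,z,v^*(a,z))+|v-v^*(a,z)|_1 .
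\end{equation}
\end{lemma}

\noindent{\bf Proof.}
Start with $v_1=\med(a,a,a)$ and $v_{1+i}=\med(z_i,Ra,-Ra)$. The latter equals $a\sat_R(z_i/a)$ for $a\ne0$ and vanishes for $a=0$. On the cube of radius $R$, all subexpressions of $\varphi$ are bounded by a computable rational $R'$. There we have $\max\{\alpha,\beta\}=\med(\alpha,\beta,R')$ and $\min\{\alpha,\beta\}=\med(\alpha,\beta,-R')$. Multiplying these identities by $a$, we obtain one further $v_j$ for each maximum or minimum in $\varphi$. This proves the first assertion.

Fix $(a,z)$. Let $c$ be a rational bound for the coefficients of all $\ell_{jk}$, and put $d_j=|v_j-v_j^*|$ and $Q_j=\sum_k|v_j-\ell_{jk}|$. By (\ref{sharp}),
\[
Q_j(v)\ge Q_j(v^*)+d_j-3c\sum_{i<j}d_i .
\]
Hence (\ref{penalty}) holds for the weights defined by $\omega_i=1+3c\sum_{j>i}\omega_j$. $\Box$

\subsection{The control system and its optimality conditions}

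Take $f$ and $\Sigma$ from Lemma \ref{flow} and let $R=20$. Replace $f$ by $f\circ\sat_R$, which changes nothing on $\Sigma$. Put $\kappa=\min\{1,\dist(\cdot,\Sigma)\}$. Then $\kappa(\xi)=1$ for $|\xi|_\infty\ge19$. Apply Lemma \ref{circuit} to $\varphi=(\kappa,f)$, and denote the rows of $E$ by $E_0,\dots,E_{10}$. Compute an integer $\Lambda\ge1$ that bounds the operator norm of $E$ and the Euclidean Lipschitz constants of $f$, $\kappa$, $v^*$ and $Q$, and that satisfies $|v^*|\le\Lambda|a|$. Set
\[
\delta=10^{-2},\qquad\mu=10^{-5},\qquad\eta=10^{-8}/\Lambda,\qquad\varepsilon=\eta^2/(9\Lambda^3).
\]

The state is $x=(a,b,z,y,v)$ with $z=(z_1,\dots,z_{10})$ and $y=(y_0,\dots,y_{10})$. In the rest of this section the index $i$ runs from $1$ to $10$. The system is
\begin{equation}\label{system}
\left\{
\begin{array}{rcl}
a'&=&-a-b,\\
b'&=&-b+y_0+s,\qquad s:=\eta^2a-2\eta b+\varepsilon E_0v,\\
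z_i'&=&-(1+\eta)z_i+y_i+\varepsilon E_iv,\\
(y,v)'&=&u,
\end{array}\right.
\end{equation}
and the tracking term is
\begin{equation}\label{norm}
\|x\|=|a|+|b|+|y_0|+\mu\sum_i\big(|z_i-Ra|+|z_i+Ra|+|y_i|\big)+\eta\,Q(a,z,v).
\end{equation}
This has the form $|Cx|_1$, and it is a norm by (\ref{penalty}). The system is controllable: arbitrary smooth functions $a$, $z$, $v$ determine a trajectory, and its state corresponds bijectively to $(a,a',a'',z,z',v)$.

By scaling we assume $\gamma=1$. We drop the index $T$ from the optimal solution. The letter $K$ denotes constants that depend only on the system.

Both parts of the objective function are convex and continuous in $u$. By the sum and chain rules for subdifferentials, there is a measurable selection $g(t)\in\partial\|\cdot\|(x(t))$ such that
\[
u=-B^\top\lambda,\qquad-\lambda'=A^\top\lambda+g,\qquad\lambda(T)=0 .
\]
Let $p$, $q$ and $\mu\pi_i$ be the components of $\lambda$ that belong to $a$, $b$ and $z_i$. Variation of constants gives
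\[
\sup|p|\le1+400\mu+\eta\Lambda+\eta^2\sup|q|,\qquad\sup|q|\le1+\sup|p|,
\]
and $\sup|\pi_i|\le2+\eta\Lambda/\mu$. Hence $|p|\le1+\delta$, $|q|\le3$ and $|\pi_i|\le3$. We collect the small terms in remainders with $|r_a|,|r_b|,|r_i|\le\delta$ and obtain
\begin{equation}\label{adjoint}
p'=p-\sigma_a+r_a,\qquad q'=q+p-\sigma_b+r_b,\qquad\pi_i'=\pi_i-2\sigma_i+r_i .
\end{equation}
Here $\sigma_a\in\sign a$, $\sigma_b\in\sign b$ and $2\sigma_i\in\sign(z_i-Ra)+\sign(z_i+Ra)$, with $\sign0=[-1,1]$. In particular, $\sigma_i=0$ if $|z_i|<R|a|$, and $\sigma_i=\sign z_i$ if $|z_i|>R|a|$. The other components of $\lambda$ yield
\begin{equation}\label{fast}
\begin{array}{c}
y_0''\in q+\sign y_0,\qquad y_i''\in\mu(\pi_i+\sign y_i),\\[1mm]
v''\in\eta\,\partial_vQ(a,z,v)+h,
\end{array}
\end{equation}
where $h=\varepsilon E^\top(q,\mu\pi)$ satisfies $|h|\le\eta/2$.

We call an optimal solution {\em $\nu$-small} if $|x|+|u|\le\nu$ on $[0,T]$. For each $\nu>0$, the solutions are $\nu$-small for all $T\ge1$ and all $x_0$ in some ball around zero. Indeed, $\int|x|$ and $\int|u|^2$ are small by (\ref{value}). The state equation on intervals of length one then shows that $\sup|x|$ is small. Since $|u'|\le K$ by (\ref{fast}), also $\sup|u|$ is small.

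We call $x_0$ {\em prepared} if its components satisfy $y=0$ and $v=v^*(a,z)$. Put $t_-=0$ if $x_0$ is prepared and $t_-=1$ otherwise. Write $X=(a,z)$.

\begin{lemma}\label{small}
If $\nu$ is small enough, every $\nu$-small solution satisfies on $[t_-,T-1]$
\begin{gather}
|q|\le1+\delta,\qquad|\pi_i|\le1+\delta,\label{dual}\\
q\,y_0\le-(1-\delta)|y_0|,\qquad\pi_i\,y_i\le-(1-\delta)|y_i|,\label{switch}\\
|v|\le9\Lambda^2(|a|+|b|),\qquad|v-v^*(X)|\le K|X'|^2.\label{vbound}
\end{gather}
\end{lemma}

\noindent{\bf Proof.}
Fix $t\in[t_-,T-1]$. The functions $q$ and $\pi_i$ have Lipschitz constant at most $6$. If $q(t)>1+\delta$, then $y_0''\ge\delta/2$ on an interval of length $\delta/12$. For small $\nu$ this contradicts $|y_0'|\le\nu$. The other cases of (\ref{dual}) follow in the same way.

For the remaining assertions we use a maximum principle. A continuous function on a compact interval that is nonpositive at the end points, and convex on every interval where it is positive, is nonpositive.

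Suppose that $q(t)>-1+\delta$. On $[t-\delta/12,t+\delta/12]\cap[0,T]$ we have $y_0''\ge\delta/2$ wherever $y_0>0$. Apply the maximum principle to $y_0(\tau)-\frac\delta4(\tau-t)^2$. At the end points this function is nonpositive, either because $\nu$ is small or because $y_0(0)=0$ for prepared data. Hence $y_0(t)\le0$. Together with the symmetric argument this proves (\ref{switch}) for $y_0$. The proof for $y_i$ differs only by the factor $\mu$.

Now fix a vector $\bar v$, and put $w=|v-\bar v|$ and $m=2\Lambda|v^*(X)-\bar v|$. By (\ref{penalty}) we have $Q(X,v)-Q(X,\bar v)\ge w-m$. Where $w>0$, the subgradient inequality and (\ref{fast}) give
\[
w\,w''\ge(v-\bar v)\cdot v''\ge\eta(w-m)-\tfrac\eta2w .
\]
Thus $w''\ge\eta/4$ wherever $w>4m$. Suppose that
\begin{equation}\label{barrier}
4m(\tau)\le\beta+\tfrac\eta8(\tau-t)^2\qquad\mbox{on }[t-1,t+1]\cap[0,T]
\end{equation}
for some $\beta\ge0$, and that $|\bar v|\le K\nu$. At the end points, $w$ is bounded by the right-hand side of (\ref{barrier}), either because $\nu$ is small or because $w(0)\le m(0)$ for prepared data. The maximum principle gives $w(t)\le\beta$.

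By (\ref{system}) we have $|X''|\le K\nu$. For $\bar v=v^*(X(t))$ we have $4m(\tau)\le8\Lambda^2|X(\tau)-X(t)|$. For small $\nu$, Taylor's formula and Young's inequality then give (\ref{barrier}) with $\beta=K|X'(t)|^2$. For $\bar v=0$ we have $4m\le8\Lambda^2|a|$, and we obtain (\ref{barrier}) with $\beta=8\Lambda^2|a(t)|+Ka'(t)^2$. Since $a'^2\le2\nu(|a|+|b|)$, both estimates in (\ref{vbound}) follow. $\Box$

\medskip
From now on all $\nu$ are so small that Lemma \ref{small} applies. We record some consequences, which hold as long as all times involved lie in $[t_-,T-1]$. By (\ref{vbound}) and the choice of $\varepsilon$,
\begin{equation}\label{force}
\varepsilon|Ev|\le\eta^2(|a|+|b|),\qquad|s|\le3\eta\,(\eta|a|+|b|).
\end{equation}
Variation of constants in (\ref{adjoint}) over an interval of length $10$ gives
\begin{equation}\label{pfuture}
|p(t)-\sigma|\le2\delta\quad\mbox{if $a$ has the constant sign $\sigma=\pm1$ on }(t,t+10).
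\end{equation}
If $a>0$ on $(t,t+20)$, we obtain in the same way $q(t)\le4\delta$. By (\ref{switch}),
\begin{equation}\label{yfuture}
y_0(t)\ge0\quad\mbox{if $a>0$ on }(t,t+20).
\end{equation}
Where $a\ne0$, we define
\[
\theta=b/a,\qquad\vartheta=\theta-\eta,\qquad\xi=z/a,\qquad\rho=(v-v^*(X))/a .
\]
Then (\ref{system}) becomes $a'=-(1+\theta)a$ and
\begin{align}
\vartheta'&=\theta^2+(s+y_0)/a=\vartheta^2+\varepsilon\kappa(\xi)+\varepsilon E_0\rho+y_0/a,\label{theta}\\
\xi_i'&=\vartheta\xi_i+(\varepsilon E_iv+y_i)/a=\vartheta\xi_i+\varepsilon f_i(\xi)+\varepsilon E_i\rho+y_i/a.\label{xi}
\end{align}

\subsection{The optimal amplitude does not overshoot}

\begin{lemma}\label{timer}
For a $\nu$-small solution and $t_-\le t<T-30$ the following holds.
\begin{enumerate}
\item[(a)] If $a(t)\ne0$ and $\theta(t)\le2\eta$, then $a\ne0$ and $\theta\le3\eta$ on $[t,t+21]$.
\item[(b)] If $t\ge2$ and $a(t)=0$, then $b(t)=0$.
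\item[(c)] If $a(t)>0$, $|\vartheta(t)|\le\eta/2$ and $|\xi(t)|_\infty\le19$, then $y(t)=0$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.}
We use freely that the problem is invariant under $x\mapsto-x$. Let $t_1\in[t_-,T-6]$ satisfy
\begin{equation}\label{cone}
b(t_1)>0,\qquad\eta|a(t_1)|\le2b(t_1).
\end{equation}
Let $t_2$ be the first zero of $b$ in $[t_1,t_1+5]$, or $t_1+5$ if there is none. We claim that the following two conditions cannot hold together:
\begin{equation}\label{impossible}
q(t_1)<1-\delta,\qquad q'\le-\tfrac12\ \mbox{ on }(t_1,t_2).
\end{equation}
If they hold, then $y_0\ge0$ on $[t_1,t_2]$ by (\ref{switch}). Put $\alpha(\tau)=\e^\tau a(\tau)$ and $\beta(\tau)=\e^\tau b(\tau)$, and let $m$ be the maximum of $\beta$ on $[t_1,t_2]$. Since $\alpha'=-\beta$, we have $\eta|\alpha|\le3m$ there. By (\ref{force}), $\beta'\ge-12\eta m$, so $\beta(t_2)\ge(1-60\eta)m>0$. Hence $t_2=t_1+5$, and $q$ decreases by at least $5/2$. This contradicts (\ref{dual}) and proves the claim.

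Next we show that (\ref{cone}) implies $y_0(t_1)\le0$. Otherwise $q(t_1)\le-1+\delta$. On $(t_1,t_2)$ we have $\sigma_b=1$ and thus $q'\le q+2\delta$, which gives (\ref{impossible}). By symmetry we conclude that on $[t_-,T-6]$
\begin{equation}\label{push}
y_0/a\le0\quad\mbox{wherever $a\ne0$ and }\theta\ge\eta/2 .
\end{equation}

(a) By (\ref{force}), (\ref{theta}) and (\ref{push}), we have $\theta'\le21\eta^2$ wherever $2\eta\le\theta\le3\eta$. So $\theta\le3\eta$ on $[t,t+21]$ as long as $a\ne0$. Then $(\log|a|)'\ge-2$, and $a$ cannot reach zero.

(b) Suppose that $a(t)=0$ and $b(t)>0$. Immediately after $t$ we have $a<0$ and $\theta<0$. By (a), $a<0$ on $(t,t+21]$. By (\ref{pfuture}), $p\le-1+2\delta$ on $[t,t+10]$. As long as $b>0$ on this interval, we therefore have $q'\le-1+4\delta$. Since (\ref{impossible}) fails for $t_1=t$, it follows that
\[
q(t)\ge1-\delta .
\]
Moreover, $b>0$ on $[t-\frac14,t]$. Otherwise let $t_3$ be the last zero of $b$ in this interval. Since $\e^\tau a(\tau)$ decreases strictly on $[t_3,t]$, we have $a(t_3)>0$ and $\theta(t_3)=0$. Then (a) gives $a(t)\ne0$, which is false.

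Since $|p'|\le2+2\delta$, we have $p\le-0.47$ on $[t-\frac14,t]$. Hence $q'\le-0.4$ on this interval, and $q(t-\frac14)\ge1.1-\delta$. This contradicts (\ref{dual}).

(c) By (a) and (\ref{yfuture}), we have $y_0\ge0$ and $\theta\le3\eta$ on $[t,t+1]$. With (\ref{push}) this gives $y_0(t)=0$. Also $\theta'\ge-12\eta^2$ on this interval as long as $\theta\ge0$. Hence $0<\theta\le3\eta$ on $[t,t+1]$.

Suppose that $y_i(t)<0$, so that $\pi_i(t)\ge1-\delta$. As long as $\xi_i<R$, we have $\sigma_i\le0$. Hence $\pi_i'\ge\pi_i-\delta\ge\frac12$ and $y_i\le0$. By (\ref{force}) and (\ref{xi}), $\xi_i'\le2\eta R+2\eta^2<1$ wherever also $\xi_i\ge0$. So $\xi_i$ cannot rise from $19$ to $R=20$ on $[t,t+1]$. Thus $\pi_i(t+1)\ge\frac32-\delta$, which contradicts (\ref{dual}). The case $y_i(t)>0$ is excluded in the same way. $\Box$

\subsection{Mortal machines: arrival in finite time}

We need two facts about $z_i$ on $[1,T-1]$. If $z_i>R|a|$ on an interval, then $\pi_i'\le-1+2\delta$ there. With the symmetric statement, (\ref{dual}) shows that
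\begin{equation}\label{return}
|z_i|\le R|a|\quad\mbox{at some point of every interval of length }3 .
\end{equation}
Further, $\sigma_iz_i\ge|z_i|-R|a|$. Hence (\ref{system}), (\ref{adjoint}), (\ref{switch}) and (\ref{force}) give
\begin{equation}\label{pairing}
\begin{array}{rcl}
(\pi_iz_i)'&=&(-2\sigma_i+r_i-\eta\pi_i)z_i+\pi_iy_i+\varepsilon\pi_iE_iv\\[1mm]
&\le&-|z_i|-\frac12|y_i|+K(|a|+|b|).
\end{array}
\end{equation}

\begin{lemma}\label{zeros}
If $\M$ is mortal, there are $\nu>0$ and $L>0$ such that for every $\nu$-small solution, $a$ has a zero in every closed interval of length $L$ in $[1,T-1]$.
\end{lemma}

\noindent{\bf Proof.}
Otherwise, for every large integer $n$ there is an $n^{-2}$-small solution with $a>0$ on an interval of length $n^2+30$. We shorten this interval three times.

First remove the last $20$ time units. Then $y_0\ge0$ by (\ref{yfuture}). By (\ref{force}) and (\ref{theta}), $\vartheta'\ge\vartheta^2-\eta^2(1+|\theta|)$, which is at least $\vartheta^2/2$ where $|\vartheta|\ge1$. A value $|\vartheta|>1$ would thus lead to blow-up within time $2$, forward or backward. After removing $2$ units at both ends, we therefore have $|\vartheta|\le1$. In particular $|b|\le2a$ and $|a'|\le3a$.

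Finally remove $3$ more units at both ends, and call the remaining interval $J$. Its length is $n^2$. By (\ref{return}), each unit interval $U\subset J$ lies between two points, at distance at most $3$ from $U$, where $|z_i|\le Ra$. Integrating (\ref{pairing}) between them gives $\int_U(|z_i|+|y_i|)\,dt\le K\min_Ua$. Hence $\int_U|X'|/a\,dt\le K$. Since $|X'|\le Kn^{-2}$, estimate (\ref{vbound}) yields $\int_U|\rho|\,dt\le Kn^{-2}$. Now we integrate (\ref{theta}) over $J$ and obtain
\[
\int_J\vartheta^2+\kappa(\xi)+|\rho|\,dt\le K .
\]
So $J$ has a subinterval of length $n$ on which this integral is at most $K/n$. We translate it to $[0,n]$.

Where $\sigma_i\ne0$, we have $|\xi_i|\ge R$ and $\kappa(\xi)=1$. Thus $\int_0^n|\sigma_i|\,dt\le K/n$. Variation of constants in (\ref{adjoint}) gives $|\pi_i|\le2\delta+K/n$ on $[0,n-10]$. For large $n$, (\ref{switch}) shows that $y_i=0$ on this interval.

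At some time in $[0,1]$ we have $\kappa(\xi)<1$ and so $|\xi|_\infty\le19$. By (\ref{xi}), the functions $\xi$ are bounded on compact intervals, uniformly in $n$. The terms $\vartheta\xi$ and $\rho$ tend to zero in $L^1_{\rm loc}$. Hence a subsequence converges locally uniformly to a solution of $\xi'=\varepsilon f(\xi)$ on $[0,\infty)$ with $\kappa(\xi)=0$. This solution stays in $\Sigma$. After rescaling time, it contradicts Lemma \ref{flow}. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{main} (i).}
Take $\nu$ and $L$ from Lemma \ref{zeros}. By (\ref{value}), optimal states that start in a bounded set enter any given ball around zero within a time that does not depend on $T$. So it suffices to show that a $\nu$-small solution with $T>2L+42$ vanishes at the time $L+7$.

The function $a$ has zeros $t_1\in[2,L+2]$ and $t_2\in[L+12,2L+12]$. By Lemma \ref{timer} (b), they are also zeros of $b$. From (\ref{system}), (\ref{adjoint}), (\ref{switch}) and (\ref{force}) we obtain
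\[
(pa+qb)'=-|a|-|b|+r_aa+r_bb+qy_0+qs\le-\tfrac12(|a|+|b|).
\]
Integration shows that $a=b=0$ on $[t_1,t_2]$. There we have $v=0$ by (\ref{vbound}), and $y_0=0$ by (\ref{system}).

By (\ref{return}), each $z_i$ has zeros in $[L+2,L+5]$ and in $[L+9,L+12]$. Integration of (\ref{pairing}) between them gives $z_i=y_i=0$ on $[L+5,L+9]$. Thus $x(L+7)=0$. $\Box$

\subsection{Long runs: delayed arrival}

The error $\rho$ perturbs the simulation, and the simulation is sensitive to perturbations. However, $\rho$ decays faster than nearby orbits of $\varepsilon f$ can approach each other. So it can be compensated by a change of the initial state, which we find with Wa\.zewski's retraction argument \cite{Wa}.

\begin{lemma}\label{shadow}
There is $a_*>0$ with the following property. If $0<a_0\le a_*$ and $\M$ has a run of $k$ steps, then there is an initial state with $|x_0|\le Ka_0$ whose optimal state for $T=k+31$ satisfies $a(t)\ge a_0\e^{-2t}$ on $[0,k]$.
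\end{lemma}

\noindent{\bf Proof.}
By Lemma \ref{flow} and since $\varepsilon<1$, some solution $\bar\xi$ of $\xi'=\varepsilon f(\xi)$ stays in $\Sigma$ on $[0,k]$. Put
\[
\zeta=(\vartheta/\eta,\ \xi-\bar\xi),\qquad Z(t)=\e^{t/2}\zeta(t).
\]
To each point $Z_0$ of the closed ball $\mathcal B$ of radius $\frac12$ in $\R^{11}$ we assign the prepared initial state with $a(0)=a_0$ and $Z(0)=Z_0$. Then $|x_0|\le Ka_0$, so Lemmas \ref{small} and \ref{timer} apply if $a_*$ is small.

For fixed $T$, the optimal state depends continuously on $Z_0$ in the maximum norm. This is because the objective function is strongly convex in $u$, and Lipschitz continuous in $x_0$ uniformly in $u$.

As long as $t\le k$ and $|Z|\le\frac12$, we have $0<\theta<1$ and hence
\begin{equation}\label{amp}
a_0\e^{-2t}\le a(t)\le a_0\e^{-t}.
\end{equation}
At these times Lemma \ref{timer} (c) gives $y=0$. Thus $|X'|\le Ka$, and $|\rho|\le Ka_0\e^{-t}$ by (\ref{vbound}). Since $\kappa(\bar\xi)=0$ and $|\xi|\le64$, equations (\ref{theta}) and (\ref{xi}) yield
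\[
|\zeta'|\le\big(\eta+\varepsilon\Lambda/\eta+64\eta+\varepsilon\Lambda\big)|\zeta|+K|\rho|\le\tfrac14|\zeta|+Ka_0\e^{-t}.
\]
So if $|Z|$ first takes the value $\frac12$ at a time $\tau<k$, then
\[
\tfrac{d}{dt}|Z|(\tau)\ge\tfrac18-Ka_0>0,
\]
provided that $a_*$ is small. This choice of $a_*$ does not depend on $k$.

Suppose that such a time $\tau<k$ exists for every $Z_0\in\mathcal B$. Since the crossing is transversal, $\tau$ depends continuously on $Z_0$. On $\partial\mathcal B$ we have $\tau=0$. Then $Z_0\mapsto Z(\tau)$ is a retraction of $\mathcal B$ onto $\partial\mathcal B$, which is impossible by Brouwer's theorem. Hence for some $Z_0$, (\ref{amp}) holds on $[0,k]$. $\Box$

\medskip
\noindent{\bf End of the proof of Theorem \ref{main}.}
Assume that $\M$ is not mortal, and fix $a_0\le a_*$. Lemma \ref{shadow} gives initial states $x_0^k$ for all $k$. A subsequence converges to some $x_0$ with $|x_0|\le Ka_0$.

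Suppose that for some horizon $S$ the optimal state from $x_0$ reaches zero. Extend its control by zero, and add the control of minimal norm that steers $x_0^k-x_0$ to zero in time one. Along the subsequence this gives
\[
V_{k+31}(x_0^k)\le V_S(x_0)+o(1).
\]
On the other hand, for $k\ge S+1$,
\[
V_{k+31}(x_0^k)\ge V_S(x_0^k)+\int_S^{S+1}a_0\e^{-2t}\,dt .
\]
Since $V_S$ is continuous, this is a contradiction. As $a_0$ can be arbitrarily small, (ii) is proved. Undecidability now follows from Hooper's theorem.

Finally, suppose that a computable function as in the last assertion exists. Given $\M$, let $k$ be a positive integer above its value at $(A,B,C)$. If $\M$ is mortal, then by (i) and Lemma \ref{shadow} it has no run of $k$ steps. If $\M$ is not mortal, it has one. The existence of such a run is decidable, since only $2k+1$ tape cells matter. So mortality would be decidable, which is false. $\Box$

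\section{Boundary control of hyperbolic systems}\label{pde}

Tracking terms for boundary traces of hyperbolic systems are considered in \cite{GSZ}, motivated by gas networks. We now study $n$ transport equations that are coupled at the boundary. Here no matrix $C$ is needed. For $r_0\in L^2(0,1;\R^n)$ consider
\[
{\bf H}(T,\gamma)\left\{
\begin{array}{l}
\min\limits_{u\in L^2}\ \displaystyle\int_0^T\tfrac12|u(t)|^2+\gamma\,|r(t,0)|_1\,dt\quad\mbox{subject to}\\[3mm]
r_t+r_s=0\ \mbox{ for }(t,s)\in(0,T)\times(0,1),\\[1mm]
r(t,0)=A\,r(t,1)+Bu(t),\quad r(0,\cdot)=r_0 .
\end{array}\right.
\]
The state is $r(t,s)=x(t-s)$, where $x(t)=r_0(-t)$ on $(-1,0)$ and $x(t)=Ax(t-1)+Bu(t)$ for $t>0$. If $(B,AB)$ has rank $n$, the system is therefore exactly controllable in time $2$ with $L^2$-controls.

\begin{theorem}\label{hyp}
From a Turing machine $\M$ one can compute $n$ and rational matrices $A$, $B$, with $(B,AB)$ of rank $n$, such that the solution of ${\bf H}(T,\gamma)$ has the following properties.
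\begin{enumerate}
\item[(i)] If $\M$ is mortal, there is a time $t_0$, independent of $r_0$, $\gamma$ and $T$, such that $r(t,\cdot)=0$ for $t_0\le t\le T$.
\item[(ii)] If $\M$ is not mortal, there is a constant initial state $r_0$ such that $r(t,\cdot)\ne0$ for all $\gamma\ge1$, all $T>0$ and all $t\in[0,T]$.
\end{enumerate}
In particular, it is undecidable whether the optimal state vanishes in finite time for all initial states.
\end{theorem}

\noindent{\bf Proof.}
{\em Step 1: A homogeneous map.}
Take $P$ and $F$ from Lemma \ref{map}. For $(w,c)\in\R^4\times\R$ put $D=\max\{\dist(w,P),|c|\}$ and
\[
\varphi(w,c)=\min\big\{(1,F(w),2D),\ 2\max\{0,1-D\}\big\}\in\R^6,
\]
where the minimum is taken componentwise. Then $\varphi=\varphi\circ\sat_2$. Let $\Phi=\hat\varphi:\R^6\to\R^6$ be as in Lemma \ref{circuit}. If $D\le\frac12$, then $\Phi(1,w,c)=(1,F(w),2D)$. If $D>\frac12$, the first and last components of $\Phi(1,w,c)$ are equal, so $\Phi^2(1,w,c)=0$.

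If $\M$ is not mortal, some $w$ has its whole orbit in $P$, and $\Phi^k(1,w,0)\ne0$ for all $k$. Now let $\M$ be mortal. Under the map $(w,c)\mapsto(F(w),2D)$, the value of $D$ at least doubles. A point that has $D\le\frac12$ at all iterates thus has $D=0$ at all iterates, which Lemma \ref{map} excludes. The sets of points with $D\le\frac12$ at the iterates $0,\dots,k$ are compact and nested, so one of them is empty. By homogeneity, some power of $\Phi$ vanishes identically.

{\em Step 2: One layer of medians.}
By Lemma \ref{circuit}, $\Phi=\Psi_L\circ\dots\circ\Psi_1$, where $\Psi_j$ appends the $j$-th median to its argument for $j<L$, and $\Psi_L$ applies $E$. Every component of every $\Psi_j$ is a median of three linear forms. Define
\[
\Psi(v^0,\dots,v^{L-1})=\beta\,\big(\Psi_L(v^{L-1}),\Psi_1(v^0),\dots,\Psi_{L-1}(v^{L-2})\big)
\]
with a small rational $\beta>0$. Then $\Psi(v)=\med(M_1v,M_2v,M_3v)$ on some $\R^m$, and we can arrange that $\sum_j|M_jv|_1\le\frac14|v|_1$. If $\M$ is mortal, a power of $\Psi$ vanishes. Otherwise $\Psi$ has an orbit that never reaches zero.

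{\em Step 3: The system.}
Let $x=(v,e^1,e^2,e^3,g^1,g^2,g^3)$ and $u=(u^0,\dots,u^3)$, with all blocks in $\R^m$. Define $x_{k+1}=Ax_k+Bu_k$ by
\[
v_{k+1}=u^0_k,\qquad e^j_{k+1}=4(u^0_k-M_jv_k)+g^j_k,\qquad g^j_{k+1}=u^j_k\qquad(j=1,2,3).
\]
The matrix $(B,AB)$ has full rank. For $\tau\in(0,1)$ put $x_k=x(\tau+k-1)$ and $u_k=u(\tau+k)$. Then ${\bf H}(T,\gamma)$ splits into the problems
\[
\min\ \sum_{k=0}^{N-1}\tfrac12|u_k|^2+\gamma|x_{k+1}|_1,
\]
where $N$ is the number of $k\ge0$ with $\tau+k<T$. The optimal control of each of them depends continuously on $x_0$, and we show next that it is bounded. These controls therefore combine to the optimal control of ${\bf H}(T,\gamma)$.

We have $u_k^j=0$ for $j=1,2,3$. Indeed, replacing $u_k^j$ by zero lowers $|g^j_{k+1}|_1$ at least as much as it raises $|e^j_{k+2}|_1$, and it lowers the control cost. So $g_k=0$ for $k\ge1$. The tracking term has Lipschitz constant at most $14\gamma$ in each component of $u_k^0$. Hence $|v_k|_\infty\le14\gamma$ for $k\ge1$.

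{\em Step 4: Small optimal states follow $\Psi$.}
If $g_l=0$, the cost from step $l$ on is
\[
\sum_{k=l}^{N-1}\tfrac12|v_{k+1}|^2+\gamma|v_{k+1}|_1+4\gamma\,\ell(v_k,v_{k+1}),\qquad\ell(v,v')=\sum_j|v'-M_jv|_1 .
\]
Assume also that $|v_l|_1\le\gamma$. Put $\bar v_k=\Psi^{k-l}(v_l)$ and $d_k=|v_k-\bar v_k|_1$. By (\ref{sharp}),
\[
\ell(v_k,v_{k+1})\ge\ell(\bar v_k,\bar v_{k+1})+d_{k+1}-\tfrac14d_k .
\]
Since $d_l=0$ and $|\bar v_k|_1\le\gamma/4$ for $k>l$, the cost of $(v_k)$ exceeds that of $(\bar v_k)$ by at least $(3-1-\frac14)\gamma\sum_kd_k$. Thus the optimal state satisfies
\begin{equation}\label{greedy}
v_{k+1}=\Psi(v_k)\qquad(l\le k<N).
\end{equation}

For (ii), take $r_0=(v_0,0,\dots,0)$, where $|v_0|_1\le1$ and the orbit of $v_0$ never reaches zero, and apply (\ref{greedy}) with $l=0$.

For (i), comparison with the zero control from step $1$ on gives $\sum_{k\ge2}|v_k|_1\le|v_1|_1\le14m\gamma$. If $N>14m$, there is therefore an $l$ with $2\le l\le14m+1$ and $|v_l|_1\le\gamma$. By (\ref{greedy}) and Step 2, $v_k$ and then $x_k$ vanish after a number of steps that depends only on $\M$. $\Box$

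\section{Examples}\label{examples}

\begin{example}\label{ex2}
We return to Example \ref{ex1} with $w=2$ and $\gamma=1$. The optimality conditions are $\pi'\in\pi-2\sign z$ and $y''\in\pi+\sign y$. For small solutions, the proof of Lemma \ref{small} gives $|\pi|\le1+\delta$ and $\pi y\le0$ on $[1,T-1]$. As in (\ref{return}), $z$ has a zero in every subinterval of length $3$. Since $(\pi z)'\le-2|z|$, both $z$ and $y$ vanish between two zeros. With (\ref{value}), the finite-time turnpike property follows.
\end{example}

\begin{example}
Apply Theorem \ref{hyp} to a universal Turing machine with blank symbol $0$. A configuration with finitely many non-blank cells has a rational code $w$. The orbit of $(1,w,0)$ under $\Phi$ reaches zero if and only if the machine halts from this configuration. By (\ref{greedy}), we obtain one fixed exactly controllable hyperbolic system for which it is undecidable, given a constant rational initial state, whether the solution of ${\bf H}(T,1)$ reaches zero for large $T$.
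\end{example}

\begin{example}
Hooper's reduction is effective: it turns a program into a machine that is mortal if and only if the program halts. Take a program that searches for a counterexample to Goldbach's conjecture. Theorem \ref{main} then gives rational matrices $A$, $B$, $C$ that have the finite-time turnpike property if and only if the conjecture is false.
\end{example}

\section{Conclusion}\label{conclusion}

For controllable linear systems with a quadratic control cost, a norm tracking term may or may not bring the optimal state to the turnpike in finite time. We have proved that no algorithm distinguishes the two cases for ordinary differential equations with rational data and polyhedral norms, and that the arrival time has no computable bound. The distinction is also undecidable for exactly controllable transport systems with an $L^1$ nodal tracking term. A checkable necessary and sufficient condition can therefore only exist for restricted classes of systems or tracking terms.

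In our constructions the dimension grows with the machine. For ordinary differential equations, the proof does not cover a fixed dimension, the Euclidean norm, or the case where $C$ is the identity.

\begin{thebibliography}{99}

\bibitem{Be} C. H. Bennett, Logical reversibility of computation, IBM J. Res. Develop. 17 (1973).

\bibitem{BBKT} V. D. Blondel, O. Bournez, P. Koiran, J. N. Tsitsiklis, The stability of saturated linear dynamical systems is undecidable, J. Comput. System Sci. 62 (2001).

\bibitem{BM} M. Boldrin, L. Montrucchio, On the indeterminacy of capital accumulation paths, J. Econom. Theory 40 (1986).

\bibitem{Br} M. S. Branicky, Universal computation and other capabilities of hybrid and continuous dynamical systems, Theoret. Comput. Sci. 138 (1995).

\bibitem{FB} T. Faulwasser, D. Bonvin, Exact turnpike properties and economic NMPC, Eur. J. Control 35 (2017).

\bibitem{FOPSW} N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, J. Worrell, On the decidability of reachability in linear time-invariant systems, Proc. HSCC 2019, arXiv:1802.06575.

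\bibitem{GZ} B. Geshkovski, E. Zuazua, Turnpike in optimal control of PDEs, ResNets, and beyond, Acta Numer. 31 (2022).

\bibitem{Gu} M. Gugat, Optimal boundary control of the wave equation: the finite-time turnpike phenomenon, Math. Reports 24 (2022).

\bibitem{GSZ} M. Gugat, M. Schuster, E. Zuazua, The finite-time turnpike phenomenon for optimal control problems: stabilization by non-smooth tracking terms, arXiv:2006.07051 (2020).

\bibitem{HGL} A. B. Hempel, P. J. Goulart, J. Lygeros, Inverse parametric optimization with an application to hybrid system control, IEEE Trans. Automat. Control 60 (2015).

\bibitem{Ho} P. K. Hooper, The undecidability of the Turing machine immortality problem, J. Symbolic Logic 31 (1966), 219--234.

\bibitem{KCG} P. Koiran, M. Cosnard, M. Garzon, Computability with low-dimensional dynamical systems, Theoret. Comput. Sci. 132 (1994).

\bibitem{Mo} C. Moore, Unpredictability and undecidability in dynamical systems, Phys. Rev. Lett. 64 (1990).

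\bibitem{PZ} A. Porretta, E. Zuazua, Long time versus steady state optimal control, SIAM J. Control Optim. 51 (2013).

\bibitem{Loops} {\em Termination is decidable for linear constraint loops over the reals}, preprint, arXiv:2612.11770 (2026).

\bibitem{TZ} E. Tr\'elat, E. Zuazua, The turnpike property in finite-dimensional nonlinear optimal control, J. Differential Equations 258 (2015).

\bibitem{Wa} T. Wa\.zewski, Sur un principe topologique de l'examen de l'allure asymptotique des int\'egrales des \'equations diff\'erentielles ordinaires, Ann. Soc. Polon. Math. 20 (1947).

\bibitem{WCM} W. Weng, Y. Chitour, P. Mason, Finite-time stabilization of linear systems via optimal control, arXiv:2607.22191 (2026).

\end{thebibliography}

\end{document}
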